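\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\A}{\ve{A}}
\newcommand{\Id}{\ve{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{The Smallest Restricted Isometry Order for High-SNR Sparsity Pattern Recovery in the Bernoulli-Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Som and Potter analyzed the MAP estimate of the support of a Bernoulli-Gaussian signal of length $N$ and activity probability $p$, assuming the restricted isometry property (RIP) of order $4Np$ with constant $1/3$. We determine, up to a constant factor, how far this order can be lowered at high signal-to-noise ratio (SNR). Let $L=\ln(1/p)$ be large and let $Np\gg L^6$. For every matrix with RIP of order $s$, where $CNp/L\le s\le Np$, their bound on the missed energy holds once the ratio $\rho$ of coefficient variance to noise variance satisfies $\ln\rho\ge C(Np/s+\ln L)\ln L$. A further condition on the mean or the SNR gives perfect recovery. Conversely, for zero-mean signals and $s\le cNp/L$, at any SNR some RIP matrix makes every estimator with at most $2Np$ indices miss a constant fraction of the energy. The same happens if $s\le cNp$ and $\ln\rho\le cNp/s+\ln L$. Thus the SNR in decibels needed at intermediate orders is determined within a factor $O(\ln L)$.
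\end{abstract}

\section{Introduction}
Suppose that a sparse vector $\ve x\in\mathbb R^N$ is observed through
\begin{equation}
\ve y=\A\ve x+\ve e,
\end{equation}
where $\A$ is a known $M\times N$ matrix and $\ve e$ is Gaussian noise. Sparsity pattern recovery asks for the positions of the non-zero entries of $\ve x$. Som and Potter~\cite{SP} studied the maximum \emph{a posteriori} (MAP) estimate of these positions when each entry is active with probability $p$ and the active entries are Gaussian. They bound the energy of the missed coefficients and give conditions for perfect recovery, assuming RIP of order $4Np$. They remark that the factor $4$ can be changed. Their argument applies RIP to the union of the true and estimated supports, so it needs a factor above $2$.

This article asks how small the order can be. At high SNR the answer is a constant multiple of $Np/\ln(1/p)$. For small $p$ this is far below the size of the support, so RIP does not apply directly even to the active columns.

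Sections~\ref{sec:related} and~\ref{sec:contrib} review earlier work and summarize what is new. Section~\ref{sec:problem} sets up the model and states two recovery theorems and a lower bound. Section~\ref{sec:proofs} contains the proofs, and section~\ref{sec:disc} compares the bounds.

\subsection{Related Work}\label{sec:related}
For recovery of \emph{all} $k$-sparse vectors the role of the RIP order is understood. Cai and Zhang~\cite{CZ} showed that $1/3$ is the sharp constant at order $k$. Zhang and Li~\cite{ZL} showed that the sharp constant at order $tk$, $0<t<4/3$, is $t/(4-t)$. With constant $1/3$, worst-case guarantees therefore stop at order $k$. In Bayesian regression, Abramovich and Grinshtein~\cite{AG} bound the prediction risk of a MAP model selector for any design, but this does not locate the support. The selection results of Castillo \emph{et al.}~\cite{CSV} assume compatibility and sparse eigenvalue conditions at a multiple of the true sparsity.

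Random supports were treated by Tropp~\cite{Tr}, Cand\`es and Plan~\cite{CP}, and Barg \emph{et al.}~\cite{BMW}. They assume small coherence and $\|\A\|^2=O(N/k)$ or less, and deduce that most $k$-column submatrices are near-isometries. RIP of order $s\ll k$ does not imply this. For example, the Gram matrix $\Id+\ve1\ve1^T/(3s)$ has RIP of order $s$ with constant $1/3$, while each of its $k\times k$ principal submatrices has norm $1+k/(3s)$. Krahmer and Ward~\cite{KW} showed that any RIP matrix with random column signs preserves the norms of a fixed finite set of vectors. This does not control a competing support chosen after seeing the data.

Another group of papers uses a random matrix. Wu and Verd\'u~\cite{WV} proved that, for fixed $p$, Gaussian matrices allow stable estimation at every measurement rate above $p$. Chen \emph{et al.}~\cite{Ch} recently obtained recovery on random supports of size proportional to $M$ for flat unitary matrices subsampled at a fixed rate. Information-theoretic limits on support recovery are given in~\cite{ASZ,RG,SC}.

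\subsection{Contributions}\label{sec:contrib}
A Gaussian matrix has RIP of order $s$ with only $O(s\ln(eN/s))$ rows, and so few rows carry limited information. Our lower bound applies a standard argument, of the kind used in~\cite{ASZ,RG,SC}, to this matrix.

The main contribution is that no RIP matrix is much worse than this example. For small $p$ and $Np\gg\ln^6(1/p)$, we match the lower bound within a constant factor in the RIP order, and within a factor $O(\ln\ln(1/p))$ in the SNR measured in decibels. The recovery theorems are non-asymptotic and assume nothing about $\A$ except RIP. They apply to the MAP estimate with or without the cardinality constraint of~\cite{SP}. We know of no earlier support recovery guarantee that holds for all matrices with a fixed RIP constant at an order $o(Np)$.

\section{Problem Statement}\label{sec:problem}
\subsection{Signal Model}
We use the model of~\cite{SP}. Each index in $[N]=\{1,\dots,N\}$ belongs to the support $S$ independently with probability $p$. Given $S$, the entries $x_j$, $j\in S$, are independent $\mathcal N(\mu_1,\sigma_1^2)$ variables, and the other entries vanish. The noise $\ve e\sim\mathcal N(\ve0,\sigma_e^2\Id)$ is independent of $\ve x$. We write
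\[
k=Np,\qquad L=\ln\frac1p,\qquad \rho=\frac{\sigma_1^2}{\sigma_e^2},\qquad \Lambda=L+\ln(1+\rho),
\]
and call $\rho$ the SNR. All vector norms are Euclidean.

\subsection{Restricted Isometry of the Measurement Matrix}
The matrix $\A$ satisfies RIP with $(s,1/3)$, for a positive integer $s$, if
\[
\tfrac23\|\ve z\|^2\le\|\A\ve z\|^2\le\tfrac43\|\ve z\|^2
\]
whenever $\ve z$ has at most $s$ non-zero entries. We put $\kappa=k/s$. The assumption in~\cite{SP} is $\kappa=1/4$, whereas we consider $\kappa\ge1$.

\subsection{Support Recovery}
Let $\ve\Phi(S)=\sigma_1^2\A_S\A_S^T+\sigma_e^2\Id$. The posterior probability of a set $S$ is proportional to $e^{-\gamma(S)}$, where
\[
\gamma(S)=\tfrac12\ln\det\ve\Phi(S)+\tfrac12(\ve y-\mu_1\A_S\ve1)^T\ve\Phi(S)^{-1}(\ve y-\mu_1\A_S\ve1)+|S|\ln\frac{1-p}p .
\]
The MAP estimate minimizes $\gamma$ over all sets. The estimator of~\cite{SP} minimizes it over sets of size at most $2k$. In theorems~\ref{th:energy} and~\ref{th:perfect}, $\widehat S$ denotes either one.

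\subsection{Energy in Missed Coefficients}
\begin{theorem}[Energy Bound at Small RIP Order]\label{th:energy}
There is an absolute constant $C_0$ with the following property. Suppose that $\A$ satisfies RIP with $(s,1/3)$ and that
\begin{equation}\label{eq:hyp}
\frac{C_0k}{L}\le s\le k,\qquad \ln\rho\ge C_0(\kappa+\ln L)\ln L .
\end{equation}
Then for every $\mu_1$, with probability at least $1-C_0e^{-k/L^6}$,
\[
\|\ve x_{S\setminus\widehat S}\|^2\le\Lambda k\sigma_e^2\qquad\text{and}\qquad|\widehat S\triangle S|\le k/L^4 .
\]
\end{theorem}
The energy bound in~\cite[Theorem 1]{SP} is $K_1^2k\sigma_e^2$, where $K_1^2\ge4\ln(1+\frac43\rho)+8\ln\frac{1-p}p\ge\Lambda$. So their bound holds under~\eqref{eq:hyp}.

\subsection{Perfect Support Recovery}
\begin{theorem}[Perfect Recovery at Small RIP Order]\label{th:perfect}
Under the assumptions of theorem~\ref{th:energy},
\[
\PP[\widehat S\ne S]\le C_0\,\frac{k\Lambda^3}{\sqrt\rho}\exp\Big(-\frac{\mu_1^2}{4\Lambda\sigma_1^2}\Big)+C_0e^{-k/L^6}.
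\]
\end{theorem}
Suppose that~\eqref{eq:hyp} holds and $k/L^6\to\infty$. Then the error probability tends to zero if $\rho/\Lambda^6\gg k^2$, whatever the mean. It also tends to zero if $|\mu_1|\ge\sigma_1\sqrt k$, which is implied by the perfect recovery condition of~\cite[Theorem 2]{SP}. To see this, use the factor $\rho^{-1/2}$ when $\rho\ge k^8$ and the exponential factor otherwise.

\subsection{Limits on the Order and the SNR}
\begin{theorem}[Lower Bound]\label{th:lower}
There are absolute constants $c_1,C_1>0$, and for each $a\ge0$ a constant $C(a)$, with the following property. Let $k,L\ge C_1$, and suppose that either
\begin{enumerate}
\item[(i)] $\kappa\ge C(a)L$ and $|\mu_1|\le\sigma_1p^{-a}$, with $\rho$ arbitrary, or
\item[(ii)] $\kappa\ge C_1$, $|\mu_1|\le\sigma_1$ and $\rho\le Le^{c_1\kappa}$.
\end{enumerate}
Then there is a matrix satisfying RIP with $(s,1/3)$ for which every estimator $\widehat S$ with $|\widehat S|\le2k$ has
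\[
\PP\big[\|\ve x_{S\setminus\widehat S}\|^2\ge k\sigma_1^2/16\big]\ge\tfrac12 .
\]
\end{theorem}
Part (i) shows that the order $k/L$ in theorems~\ref{th:energy} and~\ref{th:perfect} is optimal up to a constant. Part (ii) shows that the SNR in decibels must grow at least linearly in $\kappa$.

\section{Proofs}\label{sec:proofs}
The letters $C,c$ denote positive absolute constants that may change from line to line. They do not depend on $C_0$, which is chosen last. Until section~\ref{sec:lowerproof} we assume the hypotheses of theorem~\ref{th:energy}. We may also assume $k\ge L^6$, since otherwise both recovery theorems are vacuous. For large $C_0$ it follows that $L\ge C_0\kappa\ge C_0$, $s\ge L^5$ and $\rho\ge\Lambda^{100}$. Put
\[
q=\lfloor s/4\rfloor,\qquad r=\lfloor q/4\rfloor,\qquad\eta=L^{-2},\qquad \ell=k/L^6 .
\]
Then $r\ge s/20$. The number $\nu$ of subsets of $[N]$ of size at most $r$ is at most $(eN/r)^r$, so $\nu\le e^kp^{-r}$ and $\ln\nu\le2rL$.

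\subsection{Some Propositions}
Call a set $S$ \emph{regular} if $|S|\le2k$ and $\|\A\ve z\|\ge\eta\|\ve z\|$ for every $\ve z$ with at most $r$ non-zero entries outside $S$. We first show that the true support is regular with high probability. This will control competing supports with at most $r$ false alarms. The other competitors are too numerous for a direct union bound, so we reduce them to a short list by an entropy argument.

The first proof combines the block decomposition of~\cite{CRT} with a covering argument, in the spirit of the compressible and incompressible vectors of~\cite{RV}.

\begin{proposition}\label{p:regular}
The support $S$ is regular with probability at least $1-2e^{-k/3}$.
\end{proposition}
\begin{proof}
Chernoff's bound gives $\PP[|S|>2k]\le e^{-k/3}$. Suppose that $|S|\le2k$ and $S$ is not regular. Take a unit vector $\ve z$ with $\|\A\ve z\|<\eta$ such that $T=\operatorname{supp}\ve z\setminus S$ has at most $r$ elements. It has at most $3k$ non-zero entries.

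Split $\ve z$, in order of decreasing magnitude, into blocks $\ve z^{(0)},\ve z^{(1)},\dots$ of $2q$ entries. At most $8\kappa$ blocks are non-zero. Let $t_b$ be the $2qb$-th largest magnitude, and let $\theta=100\eta/\sqrt q$. The vector $\ve z'=\ve z^{(0)}+\ve z^{(1)}$ is $s$-sparse, with $\|\ve z'\|\ge\sqrt{2q}\,t_1$ and $\|\ve z'\|^2\ge1/(4\kappa)$. If $t_{b+1}\le\max\{t_b/4,\theta\}$ for all $b\ge1$, then $t_b\le4^{1-b}t_1+\theta$, so $\sum_{b\ge2}\|\ve z^{(b)}\|\le\|\ve z'\|/3+C\kappa\eta$. RIP then gives
\[
\|\A\ve z\|\ge\Big(\sqrt{\tfrac23}-\tfrac13\sqrt{\tfrac43}\Big)\|\ve z'\|-C\kappa\eta\ge\frac1{5\sqrt\kappa}-C\kappa\eta>\eta,
\]
a contradiction. Hence some block has all its magnitudes in $[t,4t]$ for some $t>\theta$. Choose $q$ indices of this block that lie in $S$. Call this set $D$, and put $S_0=S\setminus D$. The restriction $\ve w$ of $\ve z/t$ to $D$ satisfies
\begin{equation}\label{eq:flat}
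1\le|w_j|\le4\quad(j\in D),\qquad\operatorname{dist}(\A\ve w,V)\le\sqrt q/100,
\end{equation}
where $V$ is the column space of $\A_{S_0\cup T}$.

Now fix $S_0$ and $T$, and count the $q$-element sets $D$ that support a vector satisfying~\eqref{eq:flat}. We have $\|\A\ve w\|\le5\sqrt q$ and $\dim V\le3k$. The ball of radius $5\sqrt q$ in $V$ is covered by $1001^{3k}$ balls of radius $\sqrt q/100$. If the projections of $\A\ve w$ and $\A\ve w'$ onto $V$ lie in the same small ball, then $\|\A(\ve w-\ve w')\|\le\sqrt q/25$. By RIP their supports satisfy $|D'\setminus D|\le\|\ve w-\ve w'\|^2\le r$. So there are at most $1001^{3k}2^q\nu$ such sets.

For $D$ disjoint from $S_0$ we have $\PP[S=S_0\cup D]\le(2p)^q\,\PP[S=S_0]$. Summing over $D$, $T$ and $S_0$ bounds the remaining probability by
\[
(2p)^q\,1001^{3k}\,2^q\nu^2\le e^{Ck-qL/2}\le e^{-k},
\]
because $qL\ge C_0k/5$.
\end{proof}

Let $\ve\xi=\ve x/\sigma_1$. An \emph{observation at level $R$} is $\sqrt R\A\ve\xi+\ve g$, with fresh standard Gaussian noise $\ve g$. Thus $\ve y/\sigma_e$ is an observation at level $\rho$. Two observations at levels $R$ and $R'$ have a sufficient statistic that is an observation at level $R+R'$.

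Given $S$ and an observation at level $R$, the vector $\ve\xi_S$ is Gaussian with covariance $(\Id+R\A_S^T\A_S)^{-1}$. A second observation $\ve v$, at level $BR$, then has a Gaussian conditional density $f_S$ with covariance
\[
\Id+B\ve\Pi_S,\qquad\ve\Pi_S=R\A_S(\Id+R\A_S^T\A_S)^{-1}\A_S^T .
\]
Let $\ve P_S$ be the orthogonal projector onto the column space of $\A_S$, and let $\ve P_S^\perp=\Id-\ve P_S$. If $S$ is regular and $R\ge\eta^{-2}$, then $\frac12\ve P_S\preceq\ve\Pi_S\preceq\ve P_S$. Write $d(S,S')=-\ln\int\sqrt{f_Sf_{S'}}$ for the Bhattacharyya distance.

\begin{proposition}\label{p:bhat}
Let $R\ge\eta^{-2}$, and condition on the first observation.
\begin{enumerate}
\item[(a)] If $S,S'$ are regular and $\lambda_i$ are the eigenvalues of $\ve P_{S'}^\perp\ve P_S\ve P_{S'}^\perp$, then
\[
d(S,S')\ge\frac14\sum_{i:\,B\lambda_i\ge8}\ln(1+B\lambda_i/10).
\]
\item[(b)] Let $S$ have any distribution, and let $S'$ be a conditionally independent copy of $S$ given $\ve v$. Then $\EE\,d(S,S')\le I(S;\ve v)$.
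\end{enumerate}
\end{proposition}
\begin{proof}
(a) Applying $\ve P_{S'}^\perp$ to $\ve v$ cannot increase the distance, and neither can making the two means equal. On the range of this projector the covariances are $\Id+B\ve P_{S'}^\perp\ve\Pi_S\ve P_{S'}^\perp$ and $\Id$. The first has eigenvalues $1+t_i$ with $t_i\ge B\lambda_i/2$. Hence
\[
d(S,S')\ge\sum_i\Big[\tfrac12\ln(1+t_i/2)-\tfrac14\ln(1+t_i)\Big]=\frac14\sum_i\ln\Big(1+\frac{t_i^2}{4(1+t_i)}\Big).
\]
The last fraction is at least $t_i/5$ when $t_i\ge4$.

(b) Let $\pi$ be the law of $S$ and $f=\sum_S\pi(S)f_S$. The triple $(S,S',\ve v)$ has density $\pi(S)\pi(S')f_Sf_{S'}/f$. Therefore $e^{d(S,S')}f/\sqrt{f_Sf_{S'}}$ has mean one. Jensen's inequality gives $\EE\,d(S,S')\le\EE\ln(\sqrt{f_Sf_{S'}}/f)=I(S;\ve v)$.
\end{proof}

The next proposition is the main step. We perturb the amplitudes on one small block of the support without changing their posterior law. The difference of the two resulting observations involves only that block, so it can be decoded. Consequently one new observation must be informative as long as the block is uncertain. Posterior copies and revealed coordinates are familiar tools, see~\cite{Mo}.

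\begin{proposition}\label{p:entropy}
There is a level $R_*\ge\eta^{-2}$ with $\ln R_*\le C(\kappa+\ln L)\ln L$ such that, for any distribution of $S$ on regular sets, the entropy of $S$ given an observation at level $R_*$ is at most $Ck\ln L$.
\end{proposition}
\begin{proof}
Split $S$ by a fixed rule into $n=\lceil80\kappa\rceil$ blocks $T_1,\dots,T_n$, possibly empty, each of size at most $r/2$. Let $h(R,b)$ be the entropy of $S$ given $T_1,\dots,T_b$ and an observation at level $R$. This is non-increasing in both arguments. Also $h(R,n)=0$ and $h(R,b)\le2k\ln(eN/2k)\le3kL$.

Fix $b<n$ and $R\ge\eta^{-2}$. Put $B=L^{14}$, $R'=(1+B^2)R$ and $R''=(1+B)R'$. Take observations $\ve v_0,\ve v_1,\ve v_2$ at levels $R$, $B^2R$ and $BR'$. Let $Z=(T_1,\dots,T_b,\ve v_0,\ve v_1)$ and $T=T_{b+1}$. Define
\begin{align*}
\Delta_1&=I(S;\ve v_1\mid T_1,\dots,T_b,\ve v_0)=h(R,b)-h(R',b),\\
\Delta_2&=I(S;\ve v_2\mid Z)=h(R',b)-h(R'',b).
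\end{align*}
Form $\tilde{\ve\xi}$ from $\ve\xi$ by independently redrawing $\ve\xi_T$ from its law given $(Z,S,\ve\xi_{S\setminus T})$. Let $\tilde{\ve v}_2$ be an observation of $\tilde{\ve\xi}$ at level $BR'$. Then $(Z,S,\tilde{\ve v}_2)$ and $(Z,S,\ve v_2)$ have the same law. Finally, draw $S'$ from the law of $S$ given $Z$, conditionally independently of everything else, and put $\ve P=\ve P_{S'}^\perp$. We bound
\[
J=I(S;\ve P\ve v_2,\ve P\tilde{\ve v}_2\mid Z,S')
\]
from above and below.

\emph{Upper bound.} The chain rule gives $I(S;U,V)\le I(S;U)+I(S;V)+I(U;V\mid S)$. With data processing, this yields
\[
J\le2\Delta_2+I(\ve P\ve v_2;\ve\xi\mid Z,S,S')\le2\Delta_2+\frac12\,\EE\sum_i\ln(1+B\lambda_i),
\]
where $\lambda_i$ are the eigenvalues of $\ve P\ve P_S\ve P$. At most $2k$ of them are non-zero, so those with $B^2\lambda_i<8$ contribute at most $8k/B\le r$. For the others use $B\lambda_i\le B^2\lambda_i/10$ and apply proposition~\ref{p:bhat} to $\ve v_1$, with $B^2$ in place of $B$. They contribute at most $2\,\EE\,d(S,S')\le2\Delta_1$. Thus
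\begin{equation}\label{eq:Jup}
J\le2\big(h(R,b)-h(R'',b)\big)+r .
\end{equation}

\emph{Lower bound.} Let $\ve u$ be the restriction of $\sqrt{BR'}(\tilde{\ve\xi}-\ve\xi)$ to $T\setminus S'$. Then
\[
\ve P(\tilde{\ve v}_2-\ve v_2)=\ve P\A\ve u+\sqrt2\,\ve P\ve g,
\]
with $\ve g$ standard Gaussian and independent of $(S',\ve u)$. Given $(Z,S,S')$, the vector $\tilde{\ve\xi}_T-\ve\xi_T$ is centered Gaussian with covariance $2(\Id+R'\A_T^T\A_T)^{-1}\succeq\Id/R'$. So each $u_j$, $j\in T\setminus S'$, has variance at least $B$.

Let $\widehat{\ve u}$ be the least squares estimate of $\ve u$ among vectors with at most $r/2$ non-zero entries, all outside $S'$. Regularity of $S'$ and optimality of $\widehat{\ve u}$ give
\[
\eta\|\widehat{\ve u}-\ve u\|\le\|\ve P\A(\widehat{\ve u}-\ve u)\|\le2\sqrt2\max_{|U|\le r}\|\ve Q_U\ve g\|,
\]
where $\ve Q_U$ projects onto the column space of $\ve P\A_U$. The maximum of $\nu$ chi-squared variables with at most $r$ degrees of freedom has mean at most $C(r+\ln\nu)$. Hence $\EE\|\widehat{\ve u}-\ve u\|^2\le CrL^5$.

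Put $\widehat T=\{j:|\widehat u_j|>B^{1/4}\}$ and $E=\widehat T\triangle(T\setminus S')$. An index of $E$ either has $|\widehat u_j-u_j|>B^{1/4}$, or lies in $T\setminus S'$ and has $|u_j|\le2B^{1/4}$. Therefore
\[
\EE|E|\le CrL^5B^{-1/2}+CrB^{-1/4}\le r/L .
\]
By subadditivity and concavity of entropy, $H(E)\le(r/L)\ln(eNL/r)\le Cr$. Also $H(T\cap S'\mid S')\le r\ln(2ek/r)\le Cr\ln L$. The sets $\widehat T$, $E$ and $T\cap S'$ determine $T$. Since $T$ is a function of $S$,
\begin{equation}\label{eq:Jlow}
J\ge I(T;\widehat T\mid Z,S')\ge H(T\mid Z)-Cr\ln L=h(R',b)-h(R',b+1)-Cr\ln L .
\end{equation}

\emph{Iteration.} Combining~\eqref{eq:Jup} and~\eqref{eq:Jlow} with monotonicity gives
\[
3h(R'',b)\le2h(R,b)+h(R,b+1)+h_0,\qquad h_0=Cr\ln L .
\]
Let $R_j=\eta^{-2}[(1+B)(1+B^2)]^j$. Induction on $j$ shows that, for $0\le b\le n$,
\[
h(R_j,b)\le(n-b)h_0+3kL\,2^{n-b}(5/6)^j .
\]
Take $j=\lceil C(\kappa+\ln L)\rceil$ and $R_*=R_j$. Then $h(R_*,0)\le nh_0+k\le Ck\ln L$.
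\end{proof}

The entropy bound gives a list that contains $S$ with constant probability. To control the MAP estimate we need an exponentially small failure probability. We obtain it by the blowing-up method~\cite{AGK}, using the inequality
\begin{equation}\label{eq:conc}
\PP[\ve\xi\in\mathcal B]\;\PP[\operatorname{dist}(\ve\xi,\mathcal B)\ge t]\le e^{-t^2/4}.
\end{equation}
This holds for a standard Gaussian vector with Euclidean distance~\cite{Le}. By Talagrand's theorem~\cite{Ta}, it also holds for any vector with independent entries and the convex distance
\[
\operatorname{dist}(\ve\xi,\mathcal B)=\sup_{\ve a\ge\ve0,\,\|\ve a\|=1}\ \inf_{\ve\xi'\in\mathcal B}\ \sum_{j:\,\xi_j\ne\xi_j'}a_j .
\]

\begin{proposition}\label{p:list}
Under the Bernoulli-Gaussian prior, an observation $\ve v$ at level $2R_*$ determines a list $\mathcal L$ of regular sets with $|\mathcal L|\le e^{Ck\ln L}$ and $\PP[S\notin\mathcal L]\le Ce^{-ck/L^2}$.
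\end{proposition}
\begin{proof}
Apply proposition~\ref{p:entropy} to the prior conditioned on regularity, and let $h=Ck\ln L$ be its bound. For an observation at level $R_*$, let $\mathcal L_0(\cdot)$ list the sets whose posterior probability under this prior is at least $e^{-4h}$. Then $|\mathcal L_0|\le e^{4h}$. By Markov's inequality and proposition~\ref{p:regular}, $\mathcal L_0$ contains $S$ with probability at least $2/3$ under the original prior.

Put $m=k/L$ and $\mu=\mu_1/\sigma_1$. Call $\ve\xi$ \emph{typical} if $\big||S|-k\big|\le m$ and $\|\ve\xi_S-\mu\ve1\|^2\le8k$. This fails with probability at most $Ce^{-ck/L^2}$. Define
\[
G(\ve\xi')=\{\ve g:\operatorname{supp}\ve\xi'\in\mathcal L_0(\sqrt{R_*}\A\ve\xi'+\ve g)\}.
\]
Let $\mathcal B$ consist of the typical $\ve\xi'$ for which $G(\ve\xi')$ has Gaussian measure at least $1/4$. Then $\PP[\ve\xi\in\mathcal B]\ge5/9-Ce^{-ck/L^2}\ge1/2$.

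Apply~\eqref{eq:conc} with $t=m/\sqrt{2k}$ and with $\ve a$ proportional to the indicator of $S$. Except with probability $Ce^{-ck/L^2}$, the signal $\ve\xi$ is typical and some $\ve\xi'\in\mathcal B$ differs from it in at most $m$ positions of $S$. Fix such $\ve\xi$ and $\ve\xi'$, and let $S'=\operatorname{supp}\ve\xi'$. Typicality gives $|S'\setminus S|\le3m$. So the two signals differ on a set $U$ with $|U|\le4m\le s$, and
\[
\ve\xi'-\ve\xi=\mu(\ve1_{S'\setminus S}-\ve1_{S\setminus S'})+\ve\zeta,
\]
where $\ve\zeta$ is supported on $U$ and $\|\ve\zeta\|\le6\sqrt k$.

A \emph{guess} specifies $U$, its subsets $S'\setminus S$ and $S\setminus S'$, and an approximation to $\ve\zeta$ from a fixed $\sqrt{k/R_*}$-net. Since $\ln R_*\le CL\ln L$, the number of guesses is at most
\[
(eN/4m)^{4m}\,3^{4m}\,(13\sqrt{R_*})^{4m}\le e^{Ck\ln L}.
\]
Each guess gives a candidate $\ve w$ for $\ve\xi'-\ve\xi$. For the correct guess, RIP shows that $\ve b=\sqrt{2R_*}\A(\ve\xi+\ve w-\ve\xi')$ has norm at most $2\sqrt k$.

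Consider the following randomized procedure with input $\ve v=\sqrt{2R_*}\A\ve\xi+\ve g$. Choose a uniform guess and a standard Gaussian $\ve g'$, and form
\[
\ve v'=(\ve v+\ve g')/\sqrt2+\sqrt{R_*}\A\ve w .
\]
Choose a uniform member of $\mathcal L_0(\ve v')$, if there is one, undo the guessed changes of support, and output the result.

For the correct guess, $\ve v'=\sqrt{R_*}\A\ve\xi'+(\ve g+\ve b+\ve g')/\sqrt2$. So $S'\in\mathcal L_0(\ve v')$ with conditional probability $F(\ve g+\ve b)$, where $F(\ve z)=\PP[(\ve z+\ve g')/\sqrt2\in G(\ve\xi')]$. Since $\EE F(\ve g)\ge1/4$, the set $\{F\ge1/8\}$ has Gaussian measure at least $1/8$. By~\eqref{eq:conc}, $\ve g$ is within $\sqrt k$ of this set except with probability $8e^{-k/4}$. The Cauchy-Schwarz inequality for the Gaussian likelihood ratio gives $F(\ve z')\ge F(\ve z)^2e^{-\|\ve z-\ve z'\|^2}$. Hence $F(\ve g+\ve b)\ge e^{-9k}/64$.

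Outside the exceptional events, the procedure therefore outputs $S$ with probability at least $e^{-Ck\ln L}$ over its own randomness. Let $\mathcal L$ consist of the regular sets that it outputs with at least this probability on input $\ve v$. Both claims follow, using proposition~\ref{p:regular} once more.
\end{proof}

Call $S'$ a \emph{competitor} if $S'\ne S$ and $\gamma(S')\le\gamma(S)$. Call it \emph{near} if $|S'\setminus S|\le r$. With a sufficiently large absolute constant $C$, put
\[
\beta=\frac{\eta^2}{8\Lambda},\qquad\omega=C\,\frac{k\Lambda^3}{\sqrt\rho}\exp\Big(-\frac{\mu_1^2}{4\Lambda\sigma_1^2}\Big).
\]

\begin{proposition}\label{p:near}
Except with probability $Ce^{-\ell}$, every near competitor satisfies
\begin{equation}\label{eq:near}
|S'\triangle S|+\beta\|\ve x_{S\setminus S'}\|^2/\sigma_e^2\le2k/L^5 .
\end{equation}
The probability that $S$ is regular and a near competitor exists is at most $3\omega$.
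\end{proposition}
\begin{proof}
Scale so that $\sigma_e=1$. We use the identity
\begin{equation}\label{eq:ridge}
\ve a^T(\Id+t\ve H\ve H^T)^{-1}\ve a=\min_{\ve w}\big\{\|\ve a-\ve H\ve w\|^2+\|\ve w\|^2/t\big\}.
\end{equation}
Condition on a regular $S$. Fix $D\subseteq S$ and $T\subseteq[N]\setminus S$ with $|T|\le r$. Put $Q=S\setminus D$, $S'=Q\cup T$ and $\ve F=\ve\Phi(Q)^{-1/2}\A$. By~\eqref{eq:ridge} and regularity, $\|\ve F\ve z\|\ge\eta\|\ve z\|$ for $\ve z$ supported on $D\cup T$. The columns of $\ve F$ have squared norm at most $4/3$, so Hadamard's inequality gives $\det(\Id+\rho\ve F_U\ve F_U^T)\le(2\rho)^{|U|}$.

Let $\tilde{\ve y}=\ve\Phi(Q)^{-1/2}(\ve y-\mu_1\A_Q\ve1)$. Given $\ve x_D$, it has the density $\varphi$ of $\mathcal N(\ve F_D\ve x_D,\Id)$. Let $\psi_U$ be the density of $\mathcal N(\mu_1\ve F_U\ve1,\Id+\rho\ve F_U\ve F_U^T)$. Then
\[
e^{\gamma(S)-\gamma(S')}=\Big(\frac p{1-p}\Big)^{|T|-|D|}\,\frac{\psi_T(\tilde{\ve y})}{\varphi(\tilde{\ve y})}\,\frac{\varphi(\tilde{\ve y})}{\psi_D(\tilde{\ve y})}.
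\]
Put $z_j=(x_j-\mu_1)/\sqrt\rho$. Taking $\ve w=\ve x_D-\mu_1\ve1$ in~\eqref{eq:ridge} shows that $\varphi/\psi_D\le\prod_{j\in D}\sqrt{2\rho}\,e^{z_j^2/2}$ everywhere.

Let $\alpha=1-1/\Lambda$, $\ve K=\Id+(\rho/\Lambda)\ve F_T\ve F_T^T$ and $\ve a=\ve F_D\ve x_D-\mu_1\ve F_T\ve1$. Gaussian integration gives
\[
\int\psi_T^\alpha\varphi^{1-\alpha}=\frac{\det(\Id+\rho\ve F_T\ve F_T^T)^{1/(2\Lambda)}}{(\det\ve K)^{1/2}}\exp\Big(-\frac\alpha{2\Lambda}\ve a^T\ve K^{-1}\ve a\Big).
\]
Here $\det\ve K\ge(\rho\eta^2/\Lambda)^{|T|}$. By~\eqref{eq:ridge} and $\eta^2\ge\Lambda/\rho$,
\[
\ve a^T\ve K^{-1}\ve a=\min_{\ve w}\Big\{\|\ve F_D\ve x_D-\ve F_T\ve w\|^2+\frac\Lambda\rho\|\ve w-\mu_1\ve1\|^2\Big\}\ge\eta^2\|\ve x_D\|^2+\frac{\Lambda\mu_1^2|T|}{2\rho}.
\]
Put $\delta=(\beta\rho)^{-1/2}e^{-\mu_1^2/(4\Lambda\rho)}$. We have $\alpha\ge1/2$, $p^\alpha\le ep$, $(2\rho)^{1/\Lambda}\le e$ and $\sqrt{2\rho}/p\le e^\Lambda$. The preceding bounds therefore give
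\begin{equation}\label{eq:moment}
\EE\big[e^{\alpha(\gamma(S)-\gamma(S'))}\mid S,\ve x_D\big]\le(Cp\delta)^{|T|}\prod_{j\in D}e^{\Lambda+\alpha z_j^2/2-2\beta x_j^2}.
\end{equation}

Let $\tau^2=2(\Lambda+1)/\beta$ and $W=\{j\in S:|x_j|\le\tau\}$. Summing over all near $S'\ne S$, define
\[
X=\sum_{S'}\exp\Big(\alpha\big(\gamma(S)-\gamma(S')\big)+|D|+|T|+\beta\|\ve x_D\|^2-(\Lambda+1)|D\cap W|\Big).
\]
Apply~\eqref{eq:moment} to each term. The factor belonging to $j\in D$ is then at most $e^{\alpha z_j^2/2-\beta x_j^2/2}$, whether or not $j\in W$. Its mean is at most
\[
\frac1{\sqrt{2\pi\rho}}\int e^{-(x-\mu_1)^2/(2\Lambda\rho)-\beta x^2/2}\,dx\le\frac1{\sqrt{\beta\rho}}\exp\Big(-\frac{\mu_1^2}{2(\Lambda\rho+1/\beta)}\Big)\le\delta .
\]
Hence $\EE[X\mid S]\le(1+Cp\delta)^N(1+\delta)^{2k}-1\le e^\omega-1$ for regular $S$.

Unconditionally, $|W|$ is binomial. Since $\tau\le C\Lambda^3\le\sqrt\rho$, its mean is at most $Ck\tau\rho^{-1/2}e^{-\mu_1^2/(4\rho)}\le\omega$. If $W$ is empty and a near competitor exists, then $X\ge1$. So the probability in the second claim is at most $\min\{1,\omega+e^\omega-1\}\le3\omega$.

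For the first claim, $\omega\le\ell$ gives $\PP[S\text{ regular},\,X>e^{2\ell}]\le e^{-\ell}$. With $t=L\ell/(\Lambda+1)$,
\[
\PP[|W|\ge t]\le(e\omega/t)^t\le\rho^{-t/4}\le e^{-\ell},
\]
where we used $\rho\ge\Lambda^{100}$ and $L\ln\rho\ge4(\Lambda+1)$. Outside these events and that of proposition~\ref{p:regular}, the left side of~\eqref{eq:near} is at most $\ln X+(\Lambda+1)|W|\le(2+L)\ell\le2k/L^5$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:energy}}
We show that, except with probability $Ce^{-\ell}$, every competitor is near. Realize $\ve y/\sigma_e$ as the sufficient statistic of two observations $\ve v$ and $\ve v'$, at levels $2R_*$ and $2BR_*$, where now $B=\rho/(2R_*)-1$. By~\eqref{eq:hyp}, $\ln B\ge\frac12C_0\kappa\ln L$. Let $\mathcal L$ be the list obtained from $\ve v$ in proposition~\ref{p:list}.

\emph{Competitors in the list.} Let $S,S'$ be regular with $|S'\setminus S|>r$, and choose $T\subset S'\setminus S$ with $|T|=r$. RIP gives $\ve P_{S'}\succeq\frac34\A_T\A_T^T$. By regularity of $S$, the matrix $\ve P_S^\perp\ve P_{S'}\ve P_S^\perp$ then has $r$ eigenvalues that are at least $3\eta^2/4$. Since $d$ is symmetric, proposition~\ref{p:bhat}(a) gives
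\[
d(S,S')\ge\frac r4\ln\frac{3B\eta^2}{40}\ge cC_0k\ln L .
\]
Let $\pi_{\ve v}$ be the posterior given $\ve v$. The inequality $\gamma(S')\le\gamma(S)$ means $\pi_{\ve v}(S')f_{S'}(\ve v')\ge\pi_{\ve v}(S)f_S(\ve v')$. So, given $\ve v$, the probability that $\mathcal L$ contains both the true support and a competitor that is not near is at most
\[
\sum_{\substack{S,S'\in\mathcal L\\|S'\setminus S|>r}}\sqrt{\pi_{\ve v}(S)\pi_{\ve v}(S')}\,e^{-d(S,S')}\le|\mathcal L|\,e^{-cC_0k\ln L}\le e^{-k}.
\]

\emph{Competitors outside the list.} Let $\pi$ be the posterior given $(\ve v,\ve v')$, and let $\widetilde S$ minimize $\gamma$ over $\mathcal L$. By the previous step and propositions~\ref{p:list} and~\ref{p:near}, $|\widetilde S\triangle S|\le2k/L^5$ except with probability $Ce^{-\ell}$. The set $\widetilde S$ is a function of the observations, and at most $e^{4k/L^4}$ sets lie this close to it. Hence
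\[
\PP\big[\pi(S)<e^{-k/L^3}\big]\le Ce^{-\ell}+e^{4k/L^4-k/L^3}\le Ce^{-\ell}.
\]
On the other hand, $\EE\,\pi(\mathcal L^c)=\PP[S\notin\mathcal L]$. Markov's inequality gives
\[
\PP\big[\pi(\mathcal L^c)\ge e^{-k/L^3}\big]\le Ce^{k/L^3-ck/L^2}\le Ce^{-\ell}.
\]
Outside these two events, every competitor belongs to $\mathcal L$.

Thus, except with probability $Ce^{-\ell}$, the support is regular and every competitor is near and satisfies~\eqref{eq:near}. As $|S|\le2k$, either version of $\widehat S$ equals $S$ or is a competitor. Then $|\widehat S\triangle S|\le2k/L^5\le k/L^4$ and $\|\ve x_{S\setminus\widehat S}\|^2\le16\Lambda k\sigma_e^2/L\le\Lambda k\sigma_e^2$. \qed

\subsection{Proof of Theorem~\ref{th:perfect}}
Outside the exceptional event of the preceding proof, $\widehat S\ne S$ implies that $S$ is regular and has a near competitor. Proposition~\ref{p:near} gives $\PP[\widehat S\ne S]\le3\omega+Ce^{-\ell}$. \qed

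\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lowerproof}
Scale so that $\sigma_e=1$. Let $\A$ have independent $\mathcal N(0,1/M)$ entries, with $M=\lceil Cs\ln(eN/s)\rceil$. We use two standard facts~\cite[Chapter 9]{FR}. First, $\A$ satisfies RIP with $(s,1/3)$ with probability at least $1/2$. Second, for $n\ge M$, the smallest singular value of an $M\times n$ standard Gaussian matrix is at least $\sqrt n-\sqrt M-u$ with probability at least $1-e^{-u^2/2}$. Note that
\begin{equation}\label{eq:M}
kL/\kappa\le M\le Ck(L+\ln(e\kappa))/\kappa .
\end{equation}
In case (i), a large $C(a)$ makes $M/k$ as small as we wish, and in particular $M\le k/8$. In case (ii) we may assume $\kappa<C(0)L$, since otherwise case (i) applies. Then $M\le CkL/\kappa$.

Put $t=1+k(\rho+\mu_1^2)/M$, so that $\EE\|\ve y\|^2=Mt$ on average over $\A$. Let $\mathcal E$ be the event that
\begin{itemize}
\item $\|\ve y\|^2\le100Mt$,
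\item at least $k/2$ entries satisfy $|x_j|\ge\sigma_1/2$, and
\item in case (i), $\A_S\A_S^T\succeq\frac k{32M}\Id$.
\end{itemize}
The count in the second condition is binomial with mean at least $0.6k$. When $|S|\ge k/2$, the third condition follows from the singular value bound with $u=\sqrt{k/32}$. So $\PP[\mathcal E]\ge0.98$ for large $k$, and $\PP[\mathcal E\mid\A]\ge0.8$ with probability at least $0.9$. Fix a matrix with this property that also satisfies RIP.

Let $\varphi$ be the density of $\mathcal N(\ve0,t\Id)$. On $\mathcal E$,
\[
\ln\frac{p(\ve y\mid S)}{\varphi(\ve y)}\le\frac12\ln\frac{t^M}{\det\ve\Phi(S)}+50M .
\]
In case (i) the right side is at most $\frac M2\ln\big(32(1+p^{-2a})\big)+50M$. In case (ii) we have $\det\ve\Phi(S)\ge1$ and, by~\eqref{eq:M}, $t\le1+2\kappa e^{c_1\kappa}$. The right side is then at most $CkL(c_1+\ln(e\kappa)/\kappa)$. With suitable constants it is at most $kL/8$ in both cases.

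If $\ve y$ had density $\varphi$ and were independent of $S$, a union bound over subsets of $\widehat S$ would give $\PP[|\widehat S\cap S|\ge k/4]\le4^kp^{k/4}$. Under the true law, therefore,
\[
\PP\big[\mathcal E,\ |\widehat S\cap S|\ge k/4\big]\le e^{kL/8}\,4^ke^{-kL/4}\le0.1 .
\]
So with probability at least $0.7$, at least $k/4$ entries of magnitude at least $\sigma_1/2$ are missed. Their energy is at least $k\sigma_1^2/16$. \qed

\section{Discussion}\label{sec:disc}
The bounds can be compared through a critical SNR. Let $\mu_1=0$. Define $\rho_*$ as the infimum of all $\rho_0$ such that, for every $\rho\ge\rho_0$ and every matrix satisfying RIP with $(s,1/3)$, the estimator of~\cite{SP} misses energy at most $\Lambda k\sigma_e^2$ with probability at least $3/4$. For $L\ge C$ and $k\ge CL^6$, theorems~\ref{th:energy} and~\ref{th:lower} give
\begin{align*}
c\kappa+\ln L\ \le\ \ln\rho_*\ &\le\ C(\kappa+\ln L)\ln L&&\text{if }C\le\kappa\le cL,\\
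\rho_*\ &=\ \infty&&\text{if }\kappa\ge CL .
\end{align*}
Thus SNR can compensate for a lower RIP order until the order reaches about $Np/\ln(1/p)$, and not beyond.

The result can also be read with the matrix fixed. For large $N/s$, any matrix with RIP of order $s$ handles Bernoulli-Gaussian signals with $k=cs\ln(N/s)$ at high SNR, provided $k\gg L^6$. If the matrix has $M=O(s\ln(N/s))$ rows, this is a constant fraction of $M$. Randomness of the signal is essential here. The projector orthogonal to a vector with $3s$ equal non-zero entries satisfies RIP with $(s,1/3)$, yet it annihilates a $3s$-sparse signal.

We have not closed the gap of a factor $\ln L=\ln\ln(1/p)$ in $\ln\rho_*$. In the proof this factor comes from raising the level by a power of $L$ at each step of proposition~\ref{p:entropy}, and from the size of the resulting list. We have also made no attempt to optimize the constants or the exponent $6$ in the probability bound. The results concern the MAP estimate itself and do not provide an efficient way to compute it.

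\end{document}
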